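# Dynamical Ky Fan Minimax Inequalities with Measurable Time Dependence: Existence, Uniqueness and the Geometry of the Constraint Set

Claude

*Autonomous unpublished manuscript*

We study the Cauchy problem for the dynamical Ky Fan minimax inequality governed by monotone equilibrium bifunctions $\Gamma_t$ on a closed convex subset $K$ of a separable Hilbert space. Its solvability was left open by Chbani, Mazgouri and Riahi. We assume only that $\Gamma_t(x,y)$ is measurable in $(t,y)$ and that $|\Gamma_t(x,y)|\le C(x,y)m(t)$, where $m$ is integrable and $C$ is an arbitrary finite function. We prove that there is an evolution family of nonexpansive maps of $K$ whose orbits are continuous integral solutions.

When $K$ has a relative algebraic interior point, we determine exactly when more is true. Integral solutions are unique for all such families if and only if the Banach space generated by $K$ is separable. Absolutely continuous solutions exist for all such upper hemicontinuous families if and only if this space is closed in the Hilbert space.

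On every closed convex set, the penalized system of a monotone bilevel equilibrium problem has exactly one integral solution for each initial point and each nonnegative integrable penalty. This solution depends continuously on the penalty under weak convergence in $L^1$.

Keywords: Ky Fan minimax inequality, nonautonomous monotone evolution, integral solution, Kirszbraun extension, Radon–Nikodým property.

2020 Mathematics Subject Classification: 34G25, 47H20, 47J35, 49J40, 46B22.

## 1. Introduction

Let $K$ be a closed convex subset of a real separable Hilbert space $H$. An *equilibrium bifunction* is a map $f\colon K\times K\to\mathbb R$ that vanishes on the diagonal and is convex and lower semicontinuous in its second variable. We write $S_f$ for the set of solutions of the Ky Fan inequality $f(\bar x,\cdot)\ge0$ on $K$; see [5, 14]. Given two monotone equilibrium bifunctions $f$ and $g$, consider the bilevel problem

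$$\text{(BFMI)}\qquad \text{find }\bar x\in S_f\text{ such that } g(\bar x,y)\ge0\quad\forall y\in S_f.\tag{1}$$

Chbani, Mazgouri and Riahi [9] approach it along the trajectories of

$$\text{(EDES)}\qquad \beta(t)f(x(t),y)+g(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K.\tag{2}$$

This is a special case of

$$\text{(NDFMI)}\qquad \Gamma_t(x(t),y)+\langle\dot x(t),y-x(t)\rangle\ge0\quad\forall y\in K,\tag{3}$$

whose autonomous version was treated in [10].

The ergodic convergence theorems of [9], like those of [1, 2] for monotone operators, need no regularity of the data in time. They concern, however, trajectories that are assumed to exist. Existence is obtained in [9, Theorem 2.9] only for (2), with $\dot\beta$ locally bounded. That theorem also requires an estimate on the Yosida approximations, which is verified there for $f(x,y)=\langle x,y-x\rangle$. Existence for (3) is the first question raised in [9, Section 6].

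The general theory of $\dot x+A_tx\ni0$ does not settle this question. One group of results requires a quantitative comparison of the operators at different times, through their values or resolvents [11, 13, 15] or through Vladimirov's pseudo-distance [18, 24]. Other results permit rough time dependence at the price of a different hypothesis:

- coercivity and growth in an evolution triple [20];
- a fixed principal part, together with finite dimension or compactness [3];
- growth bounds on the minimal sections of $A_t$ [7, 23].

A family of equilibrium bifunctions need have none of these properties. The set $K$ may have empty interior, and $\Gamma_t(x,\cdot)$ may be locally unbounded or have no subgradient at $x$.

Absolutely continuous solutions can fail to exist even for (2) with $\beta(t)=1+t$ (Example 5.5). In the spirit of Bénilan [4], we therefore look for continuous curves satisfying

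$$\frac12\|x(t)-z\|^2+\int_s^t\Gamma_r(z,x(r))\,dr\le\frac12\|x(s)-z\|^2\qquad\forall z\in K,\ s\le t,\tag{4}$$

and call them *integral solutions*. We consider monotone equilibrium bifunctions $\Gamma_t(x,y)$ that are measurable in $(t,y)$ and satisfy

$$|\Gamma_t(x,y)|\le C(x,y)\,m(t),\qquad m\in L^1(0,T).\tag{5}$$

Nothing is asked of $C$ except that it be finite. For these families we prove the following.

**Existence.** Integral solutions exist from every initial point. They can be chosen to form an evolution family of nonexpansive maps that contains all absolutely continuous solutions (Theorem 4.1). The theorem also covers nonclosed sets $K$ under a coercivity inequality.

**Uniqueness.** The solution is unique under a weak condition near the diagonal (Theorem 4.3). This condition always holds for (2). Hence (2) is well posed in the integral sense for every nonnegative integrable $\beta$ (Theorem 5.1).

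**Geometry.** Suppose that $V=\mathbb R_+(K-z_0)$ is a linear space for some $z_0\in K$, and give $V$ its natural Banach norm. Uniqueness holds for all families if and only if $V$ is separable. Absolutely continuous solutions exist for all upper hemicontinuous families if and only if $V$ is closed in $H$ (Theorem 4.4).

The main difficulty is that approximate solutions converge only weakly, so that (4) acquires a defect term $d(t)\ge0$. A Baire category argument shows that $d$ has bounded variation. We then impose on the approximations a maximal compatible family of contraction inequalities. By maximality, the weak limit is itself one of the test curves, and testing it against itself gives $d=0$.

Several ingredients have precedents. Maximal extensions of contraction semigroups go back to Kōmura [17], and our time step adapts the Kirszbraun–Minty computation [21]. Weak formulations with an energy defect, constructed by minimax time stepping, appear in [12]. The use of the midpoint of two solutions is classical for parabolic inequalities [6]. Nonuniqueness caused by a lack of test functions is known for irregular obstacles [19]. To our knowledge, the removal of the defect by maximality and the characterization of uniqueness are new.

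Section 2 fixes the hypotheses. Section 3 constructs trajectories with a defect and estimates it. The main theorems are proved in Section 4, and Section 5 contains applications and counterexamples.

## 2. Preliminaries and notions of solution

From now on, $T>0$ and $K\subset H$ is nonempty and convex, with closure $\overline K$. We are given $\Gamma_t\colon K\times K\to\mathbb R$ for $t\in[0,T]$, and we put $\Gamma_t(x,y)=+\infty$ for $x\in K$, $y\notin K$. Measurability in $(t,y)$ refers to the product of the Lebesgue and Borel $\sigma$-algebras. We use the following conditions.

- **(H$_1$)** $\Gamma_t(x,x)=0$ on $K$.
- **(H$_2$)** $\Gamma_t(x,y)+\Gamma_t(y,x)\le0$ on $K\times K$.
- **(H$_3$)** $\limsup_{\theta\downarrow0}\Gamma_t((1-\theta)x+\theta z,y)\le\Gamma_t(x,y)$ for $x,y,z\in K$.
- **(H$_4$)** $\Gamma_t(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in K$.
- **(H$_5$)** $(t,y)\mapsto\Gamma_t(x,y)$ is measurable for each $x\in K$.
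- **(H$_6$)** Either **(a)** $K$ is closed and $\sup_t|\Gamma_t(x,y)|<\infty$ for all $x,y\in K$, or **(b)** there are $\Phi\colon K\to\mathbb R_+$ and $C\ge0$ such that

$$\Gamma_t(x,y)\ge\Phi(y)-C(1+\Phi(x))(1+\|y\|)\qquad\forall t\in[0,T],\ x,y\in K.\tag{6}$$

For closed $K$, conditions (H$_1$)–(H$_4$) are those of [9]. We call the family *admissible* if it satisfies (H$_1$), (H$_2$) and (H$_4$)–(H$_6$). The upper hemicontinuity condition (H$_3$) will be mentioned when it is needed.

We write $[F]_s^t=F(t)-F(s)$. The following fact will be used repeatedly. If $[F]_s^t\le\int_s^t\nu$ for all $s\le t$, with $\nu$ integrable, then $F$ has bounded variation and

$$[F]_s^t\le\int_s^tF'(r)\,dr\qquad(s\le t).\tag{7}$$

Indeed, $F$ is the sum of an absolutely continuous function and a nonincreasing one.

**Lemma 2.1.** *Let $(\Gamma_t)$ be admissible. For every $z\in K$ there is $c(z)\ge0$ such that*

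$$\Gamma_t(z,y)\ge-c(z)(1+\|y\|)\qquad\forall t\in[0,T],\ y\in H.\tag{8}$$

**Proof.** In case (b), take $c(z)=C(1+\Phi(z))$.

In case (a), put $\phi_t=\Gamma_t(z,\cdot)$ and $B=\{y\in K:\|y-z\|\le1\}$. The function $\sup_t\phi_t$ is finite and lower semicontinuous on $B$. By Baire's theorem it is at most some $N\ge0$ on a set $B'=\{y\in B:\|y-b\|\le\rho\}$, where $b\in B$ and $0<\rho\le1$.

The $\phi_t$ are uniformly bounded below on $B'$. Otherwise, choose $y_k\in B'$ and $t_k$ with $\phi_{t_k}(y_k)\le-4^k$, and put $y=\sum_{k\ge1}2^{-k}y_k$. For each $k$ we can write $y=2^{-k}y_k+(1-2^{-k})y_k'$ with $y_k'\in B'$. Thus $\phi_{t_k}(y)\le N-2^k$, contrary to (a).

For $y\in B$, the point $y'=b+\frac\rho2(y-b)$ lies in $B'$ and $\phi_t(y')\le N+\frac\rho2\phi_t(y)$. Hence $\phi_t\ge-M$ on $B$ for some $M\ge0$ independent of $t$. Convexity and $\phi_t(z)=0$ now give $\phi_t(y)\ge-M\max\{1,\|y-z\|\}$ on $H$. □

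**Definition 2.2.** Let $J\subset[0,T]$ be a compact interval.

1. A *classical solution* on $J$ is an absolutely continuous $x\colon J\to\overline K$ such that, for a.e. $t$, $x(t)\in K$ and (3) holds.
2. An *integral solution* on $J$ is a continuous $x\colon J\to\overline K$ satisfying (4) for all $s\le t$ in $J$.

By (8), the integral in (4) is well defined in $(-\infty,+\infty]$. By (H$_2$), every classical solution is an integral solution.

**Remark 2.3.** Let $m\ge1$ be integrable. The change of time $\tau=\int_0^tm$ and its inverse are absolutely continuous. This change replaces $\Gamma_t$ by $\Gamma_t/m(t)$ and preserves both notions of solution. Our results therefore apply whenever $(\Gamma_t/m(t))$ is admissible. In particular, the bound in (H$_6$)(a) may be replaced by (5).

## 3. Test curves and relaxed trajectories

Throughout this section, $(\Gamma_t)$ is admissible.

**Definition 3.1.** A *test* on a compact interval $J\subset[0,T]$ is a triple $(y,\gamma,\mu)$ with the following properties:

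- $y\colon J\to\overline K$ is bounded and measurable;
- $\mu\colon J\to\mathbb R$ is nondecreasing;
- $\gamma\colon J\times H\to\mathbb R\cup\{+\infty\}$ is measurable and, for a.e. $t$, $\gamma_t$ is convex and lower semicontinuous with $\gamma_t(y(t))=0$;
- $\gamma_t\ge-c(t)(1+\|\cdot\|)$ for a.e. $t$, for some nonnegative $c\in L^1(J)$.

Two tests are *compatible* if, for all $s\le t$ in both intervals,

$$\Big[\tfrac12\|y-\tilde y\|^2\Big]_s^t+\int_s^t\big(\gamma_r(\tilde y(r))+\tilde\gamma_r(y(r))\big)dr\le[\mu+\tilde\mu]_s^t.\tag{9}$$

Every test is compatible with itself. The *constant tests* $(z,\Gamma(z,\cdot),0)$ on $[0,T]$, with $z\in K$, are pairwise compatible by (H$_2$). We denote their set by $\mathcal T_0$. A *system* is a set of pairwise compatible tests that contains $\mathcal T_0$.

**Definition 3.2.** Let $\mathcal T$ be a system, $a\in[0,T)$ and $x_0\in\overline K$. A *relaxed trajectory* of $\mathcal T$ from $(a,x_0)$ is a pair of bounded measurable maps $u\colon[a,T]\to\overline K$ and $d\colon[a,T]\to\mathbb R_+$, with $u(a)=x_0$ and $d(a)=0$, such that

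$$\Big[d+\tfrac12\|u-y\|^2\Big]_s^t+\int_s^t\gamma_r(u(r))\,dr\le[\mu]_s^t\tag{10}$$

for every test in $\mathcal T$ and all $s\le t$ in $J\cap[a,T]$. We call $d$ the *defect*.

### 3.1. Construction

For a test and an integrable function $L\ge c$, put

$$\gamma_t^L(x)=\inf_{x'\in H}\{\gamma_t(x')+L(t)\|x-x'\|\}.$$

This function is measurable in $t$ (see [8, Chapter III]). It is convex and $L(t)$-Lipschitz in $x$, and

$$-c(t)(1+\|x\|)\le\gamma_t^L(x)\le L(t)\|x-y(t)\|.$$

Moreover, $\gamma_t^{c+n}$ increases to $\gamma_t$ as $n\to\infty$.

**Lemma 3.3.** *Let $(y_i,\gamma_i,\mu_i)$, $1\le i\le N$, be pairwise compatible tests whose intervals contain $[s,t]$. Let $L\ge\max_ic_i$ be integrable. For every $v\in H$ there is $w\in\overline K$ such that, for all $i$,*

$$\tfrac12\|w-y_i(t)\|^2-\tfrac12\|v-y_i(s)\|^2+\int_s^t\gamma_{i,r}^L(w)\,dr\le[\mu_i]_s^t+\int_s^tL(r)\|y_i(r)-y_i(t)\|\,dr.\tag{11}$$

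**Proof.** Let $\phi_i(w)$ be the left side of (11) minus its right side. For $\lambda$ in the unit simplex, put $w_\lambda=\sum_j\lambda_jy_j(t)$. Then

$$\sum_i\lambda_i\|w_\lambda-y_i(t)\|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|y_i(t)-y_j(t)\|^2,$$

$$\sum_i\lambda_i\|v-y_i(s)\|^2\ge\tfrac12\sum_{i,j}\lambda_i\lambda_j\|y_i(s)-y_j(s)\|^2,$$

$$\gamma_{i,r}^L(w_\lambda)\le\sum_j\lambda_j\big(\gamma_{i,r}(y_j(r))+L(r)\|y_j(r)-y_j(t)\|\big).$$

When these relations are inserted in $\sum_i\lambda_i\phi_i(w_\lambda)$, the terms containing $L$ cancel. By (9),

$$\sum_i\lambda_i\phi_i(w_\lambda)\le\tfrac12\sum_{i,j}\lambda_i\lambda_j\Big\{\Big[\tfrac12\|y_i-y_j\|^2-\mu_i-\mu_j\Big]_s^t+\int_s^t\big(\gamma_{i,r}(y_j(r))+\gamma_{j,r}(y_i(r))\big)dr\Big\}\le0.$$

The function $(\lambda,\lambda')\mapsto\sum_i\lambda_i'\phi_i(w_\lambda)$ is thus continuous, affine in $\lambda'$, and nonpositive on the diagonal. Ky Fan's minimax inequality [14] provides a $\lambda$ for which it is nonpositive for every $\lambda'$. Take $w=w_\lambda$. □

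**Proposition 3.4.** *Every system has a relaxed trajectory from every $(a,x_0)\in[0,T)\times\overline K$.*

**Proof.** *Step 1: discretization.* Fix $z_0\in K$. Consider pairs $\alpha=(\mathcal F,E)$ of finite sets, where $\mathcal F\subset\mathcal T$ contains the constant test $z_0$ and $\{a,T\}\subset E\subset[a,T]$. Direct these pairs by inclusion. Let $L_\alpha$ be $\#E$ plus the sum of the functions $c$, extended by zero, of the tests in $\mathcal F$.

Choose a partition of $[a,T]$ whose nodes include $E$ and the endpoints in $[a,T]$ of the intervals of these tests. Writing $r^+$ for the first node $\ge r$, we require that

$$\int_{J\cap[a,T]}L_\alpha(r)\|y(r)-y(r^+)\|\,dr\le\frac1{\#E}\qquad\text{for every test in }\mathcal F.$$

To obtain such a partition, add the grid $\sigma+h\mathbb Z$ to the prescribed nodes and average over $\sigma\in(0,h)$. Outside the $h$-neighbourhood of the prescribed nodes, $r^+-r$ is uniformly distributed in $[0,h)$. The averaged integrals therefore tend to $0$ with $h$, because translations are continuous in $L^1$, $y$ is bounded and $L_\alpha$ is integrable.

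Put $u_\alpha(a)=x_0$. On each step $(t_k,t_{k+1}]$, let $u_\alpha$ be the point given by Lemma 3.3 for $v=u_\alpha(t_k)$ and those tests of $\mathcal F$ whose intervals contain $[t_k,t_{k+1}]$. Summing (11), we obtain, for every test in $\mathcal F$ and all nodes $s\le t$ in $J$,

$$\Big[\tfrac12\|u_\alpha-y\|^2\Big]_s^t+\int_s^t\gamma_r^{L_\alpha}(u_\alpha(r))\,dr\le[\mu]_s^t+\frac1{\#E}.\tag{12}$$

For constant tests, the right side may be replaced by $0$.

*Step 2: bounds.* Let $M=\max\|u_\alpha-z_0\|$. The constant test $z_0$ gives

$$M^2\le\|x_0-z_0\|^2+2Tc(z_0)(1+\|z_0\|+M).$$

Thus $\|u_\alpha\|\le R$, with $R$ independent of $\alpha$. Once the constant test $z$ belongs to $\mathcal F$, the function $\frac12\|u_\alpha-z\|^2$ increases by at most $c(z)(1+R)(t_{k+1}-t_k)$ on each step. Its total variation is then bounded independently of $\alpha$. The same holds eventually for $\langle u_\alpha,z-z'\rangle$, for any $z,z'\in K$.

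*Step 3: passage to the limit.* By Tychonoff's theorem there is a subnet along which, for every $t$,

$$u_\alpha(t)\rightharpoonup u(t),\qquad\tfrac12\|u_\alpha(t)-u(t)\|^2\to d(t).$$

Then $\frac12\|u_\alpha(t)-\xi\|^2\to d(t)+\frac12\|u(t)-\xi\|^2$ for all $\xi\in H$. The functions $\langle u,z-z'\rangle$ and $d+\frac12\|u-z_0\|^2$ have bounded variation. Since $u-z_0$ takes its values in the closed span of $K-K$, both $u$ and $d$ are measurable.

Riemann sums approximate integrals uniformly on sets of functions with uniformly bounded variation. Hence $\int_s^t\langle u_\alpha-u,z-z'\rangle\to0$ for all $s,t,z,z'$. It follows that $u_\alpha\rightharpoonup u$ in $L^2(a,T;H)$.

Fix a test, times $s\le t$ in $J\cap[a,T]$, and $n\in\mathbb N$. Eventually (12) holds with $c+n$ in place of $L_\alpha$. The functional $v\mapsto\int_s^t\gamma_r^{c+n}(v(r))\,dr$ is convex and norm continuous on the closed convex set $\{v\in L^2:\|v\|\le R\text{ a.e.}\}$, so it is weakly lower semicontinuous there. Passing to the limit in $\alpha$, and then in $n$ by monotone convergence, gives (10). □

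### 3.2. Estimate of the defect

A relaxed trajectory of any system is also one of $\mathcal T_0$. For such a pair $(u,d)$, put $E_z=d+\frac12\|u-z\|^2$ and take any $R\ge\sup\|u\|$. By (8) and (10),

$$[E_z]_s^t\le-\int_s^t\Gamma_r(z,u(r))\,dr\le c(z)(1+R)(t-s)\qquad(z\in K,\ s\le t).\tag{13}$$

In particular, $\Gamma_r(z,u(r))$ is integrable in $r$, and $u(r)\in K$ for a.e. $r$. The map $z\mapsto[E_z]_s^t$ is continuous and *affine*.

**Proposition 3.5.** *For every relaxed trajectory there is a nonnegative integrable $\nu$ such that $[d]_s^t\le2\int_s^t\nu$ for all $s\le t$. If $d\equiv0$, then $u$ is continuous, and hence is an integral solution.*

**Proof.** *Step 1.* Suppose that (H$_6$)(a) holds, and let $B=\{z\in K:\|z\|\le R\}$. By (13), $B$ is covered by the closed sets

$$F_N=\{z\in B:[E_z]_s^t\le N(t-s)\text{ for all }s\le t\},\qquad N\in\mathbb N.$$

Baire's theorem gives $N$, $b\in F_N$ and $\theta\in(0,1)$ with $(1-\theta)b+\theta B\subset F_N$. The function $\Lambda(t)=(Nt-(1-\theta)E_b(t))/\theta$ is nondecreasing. Since $[E_z]_s^t$ is affine in $z$, we have $[E_z]_s^t\le[\Lambda]_s^t$ for all $z\in B$.

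Thus $E_z'\le\nu:=\Lambda'$ a.e. Applying (7) to $E_z$, as (13) allows, we find

$$[E_z]_s^t\le\int_s^t\nu\qquad\forall z\in B,\ s\le t.\tag{14}$$

Suppose instead that (H$_6$)(b) holds, and take $c(z)=C(1+\Phi(z))$. Fix $z_0\in K$ and put

$$\nu(r)=C(1+R)\big(1+\Gamma_r(z_0,u(r))+c(z_0)(1+R)\big).$$

This function is nonnegative and integrable. If $\nu(s)<\infty$, then $u(s)\in K$, and $c(u(s))(1+R)\le\nu(s)$ by (6).

Now take $z=u(s)$, in (14) in the first case and in (13) in the second. In both cases,

$$[d]_s^t+\tfrac12\|u(t)-u(s)\|^2\le\int_s^t\nu+(t-s)\nu(s)\qquad(s<t).\tag{15}$$

*Step 2.* Let $0<h<t-s$. Apply (15) on $[r,r+h]$ and integrate over $r\in[s,t-h]$. Also apply it on $[r,t]$ and average over $r\in[t-h,t]$. This gives

$$\frac1h\int_{t-h}^td-\frac1h\int_s^{s+h}d\le2\int_s^t\nu,\qquad d(t)\le\frac1h\int_{t-h}^td+2\int_{t-h}^t\nu.$$

By (13), $\limsup_{r\downarrow s}d(r)\le\inf_{z\in K}E_z(s)=d(s)$. Letting $h\to0$ proves the first assertion.

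*Step 3.* Let $d\equiv0$. By (13), $\limsup_{r\downarrow s}\|u(r)-z\|\le\|u(s)-z\|$ for every $z\in K$. Letting $z\to u(s)$ proves right continuity.

For $t>a$, the integrability of $\nu$ gives $s_n\uparrow t$ with $(t-s_n)\nu(s_n)\to0$. By (15), $\sup_{r\in[s_n,t]}\|u(r)-u(s_n)\|\to0$. This proves left continuity. □

## 4. Existence, uniqueness and regularity for (NDFMI)

### 4.1. Existence

**Theorem 4.1.** *Let $(\Gamma_t)$ be admissible. There are nonexpansive maps $U(t,s)\colon\overline K\to\overline K$, $0\le s\le t\le T$, such that*

$$U(s,s)=I,\qquad U(t,r)U(r,s)=U(t,s)\quad(s\le r\le t),$$

*and the following properties hold.*

1. *Every orbit $x(t)=U(t,a)x_0$ is an integral solution on $[a,T]$.*
2. *Every classical solution $x$ on a subinterval satisfies $x(t)=U(t,s)x(s)$.*
3. *Let $y\colon[s,t]\to K$ be absolutely continuous. Suppose that $(r,\xi)\mapsto\Gamma_r(y(r),\xi)$ is measurable and bounded below by $-c(r)(1+\|\xi\|)$, with $c$ integrable. Then every orbit defined on $[s,t]$ satisfies*

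$$\Big[\tfrac12\|x-y\|^2\Big]_s^t+\int_s^t\big(\Gamma_r(y(r),x(r))+\langle\dot y(r),x(r)-y(r)\rangle\big)dr\le0.\tag{16}$$

**Proof.** *Step 1: a maximal system.* Let $\mathcal T_1$ consist of all tests $(y,\gamma,0)$ such that $y$ is absolutely continuous and, for a.e. $t$,

$$y(t)\in K,\qquad\gamma_t\le\Gamma_t(y(t),\cdot)+\langle\dot y(t),\cdot-y(t)\rangle.$$

For two such tests we have, almost everywhere,

$$\frac{d}{dt}\tfrac12\|y-\tilde y\|^2+\gamma_t(\tilde y)+\tilde\gamma_t(y)\le\Gamma_t(y,\tilde y)+\Gamma_t(\tilde y,y)\le0.$$

So $\mathcal T_1$ is a system. It contains $(x,0,0)$ for every classical solution $x$, as well as the tests appearing in (16). By Zorn's lemma, it is contained in a system $\mathcal T$ that is maximal for inclusion.

*Step 2: the defect vanishes.* Let $(u,d)$ be any relaxed trajectory of $\mathcal T$ from $(a,x_0)$. By Proposition 3.5 and (7), $[d]_s^t\le\int_s^td'$. The function

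$$\mu(t)=\int_a^t(d')^+-d(t)$$

is therefore nondecreasing, and it satisfies $-[d]_s^t\le[\mu]_s^t$.

Inequality (10) now shows that the test $(u,0,\mu)$ on $[a,T]$ is compatible with every member of $\mathcal T$. By maximality, $(u,0,\mu)\in\mathcal T$. We may thus use this test in (10). We obtain $[d]_s^t\le[\mu]_s^t$, that is,

$$2[d]_s^t\le\int_s^t(d')^+\qquad(s\le t).$$

Hence $2d'\le(d')^+$ a.e., which forces $d'\le0$ a.e. Consequently $0\le d(t)\le\int_a^td'\le0$.

It follows that $\mu\equiv0$ and $(u,0,0)\in\mathcal T$. By Proposition 3.5, $u$ is an integral solution.

*Step 3: the evolution family.* Let $(u,0)$ and $(v,0)$ be relaxed trajectories of $\mathcal T$. Using $(v,0,0)$ in (10), we see that $\|u-v\|$ is nonincreasing on their common interval.

Together with Proposition 3.4, this shows that exactly one relaxed trajectory of $\mathcal T$ starts from $(a,x_0)$. Define $U(t,a)x_0$ to be its value at $t$, and put $U(T,T)=I$. These maps are nonexpansive. Since the defect vanishes, the restriction of a relaxed trajectory to $[r,T]$ is again one, which gives the composition law. Properties 2 and 3 follow from (10) and $\mathcal T_1\subset\mathcal T$. □

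### 4.2. Uniqueness

For $z_0\in K$, put $K^\circ=\{(1-\theta)x+\theta z_0:x\in K,\ 0<\theta<1\}$. We consider the following condition.

**(H$_7$)** There is $z_0\in K$ such that, for every $\varepsilon>0$, the set $[0,T]\times K^\circ$ is a countable union of sets $Q$ with the property

$$(s,x),(t,y)\in Q\ \Longrightarrow\ \Gamma_t(x,y)\ge-\varepsilon.$$

The sets $Q$ need not be measurable.

**Proposition 4.2.** *For an admissible family, each of the following conditions implies* (H$_7$).

(i) *$\liminf_{(t,y)\to(s,x)}\Gamma_t(x,y)\ge0$ for all $(s,x)\in[0,T]\times K$.*

(ii) *$\liminf_{x\to y}\Gamma_t(x,y)\ge0$ for all $(t,y)\in[0,T]\times K$.*

(iii) *For some $z_0\in K$, the set $K-z_0$ is a neighbourhood of $0$ in a separable Banach space $V$ that contains it and is continuously embedded in $H$.*

*In cases* (i) *and* (ii)*, every $z_0\in K$ can be used.*

**Proof.** In case (i), let $O$ run through a countable base of $[0,T]\times K$ and take

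$$Q=\{(s,x)\in O:\Gamma_t(x,y)\ge-\varepsilon\text{ for all }(t,y)\in O\}.$$

In case (ii), let $O$ run through a countable base of $K$ and take

$$Q=\{(t,y):y\in O,\ \Gamma_t(x,y)\ge-\varepsilon\text{ for all }x\in O\}.$$

In both cases these sets cover $[0,T]\times K$.

In case (iii), we may assume $z_0=0$. The function $\kappa(y)=\sup_{t,x}\Gamma_t(x,y)/(1+\|x\|)$ is convex and lower semicontinuous. By (H$_2$) and (8), it is at most $c(y)$ on $K$. It is therefore locally bounded on the $V$-interior of $K$, which contains $K^\circ$.

Let $y$ be a $V$-interior point, and suppose that $\kappa\le N$ on the closed $V$-ball of radius $2\rho$ about $y$. If $0<\delta=\|x-y\|_V\le\rho$, then $y'=x+\frac\rho\delta(x-y)$ lies in this ball. Convexity gives $0\le\rho\,\Gamma_t(x,y)+\delta\,\Gamma_t(x,y')$. Thus

$$\Gamma_t(x,y)\ge-\frac N\rho(1+\|x\|)\,\|x-y\|_V.\tag{17}$$

The argument for (ii) now applies on $K^\circ$ with the topology of $V$. □

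**Theorem 4.3.** *Let $(\Gamma_t)$ be admissible and satisfy* (H$_7$)*. Then every relaxed trajectory of $\mathcal T_0$ has zero defect. Moreover, exactly one integral solution starts from each $(a,x_0)\in[0,T)\times\overline K$.*

**Proof.** *Step 1.* Let $(u,d)$ be a relaxed trajectory. Fix $\theta\in(0,1)$ and put $w=(1-\theta)u+\theta z_0$. We claim that

$$\liminf_{h\downarrow0}\frac1h\int_s^{s+h}\Gamma_r(w(s),w(r))\,dr\ge0\qquad\text{for a.e. }s.\tag{18}$$

Fix $\varepsilon>0$. The sets $B_Q=\{t:(t,w(t))\in Q\}$ cover almost all of $[a,T]$. Almost every $s$ belongs to some $B_Q$ and is a density point of a measurable hull $\widetilde B_Q$ of that set.

For such $s$, the measurable set $\{r:\Gamma_r(w(s),w(r))<-\varepsilon\}$ is disjoint from $B_Q$. It thus meets $\widetilde B_Q$ in a null set and has density zero at $s$. By (8), the integrand in (18) is bounded below, so the lower limit is at least $-\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (18).

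*Step 2.* Let $u(s)\in K$ and $t>s$. Since $[E_z]_s^t$ is affine in $z$,

$$[E_{w(s)}]_s^t=(1-\theta)[E_{u(s)}]_s^t+\theta[E_{z_0}]_s^t\ge(1-\theta)[d]_s^t+\theta[E_{z_0}]_s^t.$$

On the other hand, (13) and the convexity of $\Gamma_r(w(s),\cdot)$ give

$$(1-\theta)[E_{w(s)}]_s^t\le\int_s^t\big(\theta\,\Gamma_r(w(s),z_0)-\Gamma_r(w(s),w(r))\big)dr.$$

Divide by $t-s$ and use (18). For a.e. $s$,

$$(1-\theta)^2d'(s)+\theta(1-\theta)E_{z_0}'(s)\le\theta\limsup_{h\downarrow0}\frac1h\int_s^{s+h}\Gamma_r(w(s),z_0)\,dr.\tag{19}$$

The last integrand is at most $c(z_0)(1+\|w(s)\|)$. Letting $\theta\to0$ along a sequence yields $d'\le0$ a.e. By Proposition 3.5 and (7), $d\equiv0$.

*Step 3.* Let $x_1$ and $x_2$ be integral solutions from $(a,x_0)$. Put $u=\frac12(x_1+x_2)$ and $d=\frac18\|x_1-x_2\|^2$. Then

$$d+\tfrac12\|u-z\|^2=\tfrac14\|x_1-z\|^2+\tfrac14\|x_2-z\|^2.$$

By (4) and convexity, $(u,d)$ is a relaxed trajectory of $\mathcal T_0$. Hence $x_1=x_2$. Existence follows from Theorem 4.1. □

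### 4.3. The geometry of the constraint set

Let $K$ be closed, and suppose that $V=\mathbb R_+(K-z_0)$ is a linear space for some $z_0\in K$. After a translation, $z_0=0$. The set

$$B=\{x\in K\cap(-K):\|x\|\le1\}$$

is closed, bounded, convex, symmetric and absorbing in $V$. Its gauge $\|\cdot\|_V$ makes $V$ a Banach space, and $\|\cdot\|\le\|\cdot\|_V$. Extended by $+\infty$, this gauge is lower semicontinuous on $H$.

**Theorem 4.4.** *In this situation, consider all admissible families on $K$ that satisfy* (H$_3$).

1. *Each of them has a unique integral solution from every initial point if and only if $(V,\|\cdot\|_V)$ is separable.*
2. *Each of them has a classical solution from every initial point if and only if $V$ is closed in $H$.*

*Assertion* 1 *also holds without* (H$_3$).

**Proof.** We may assume $T=1$. Sufficiency in assertion 1 follows from Proposition 4.2(iii) and Theorem 4.3, neither of which uses (H$_3$).

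*Step 1: nonuniqueness when $V$ is not separable.* There are $\delta\in(0,1)$ and an uncountable set $\Delta\subset\frac12B$ whose distinct points are at $V$-distance greater than $\delta$. After removing countably many points, we may assume that $\Delta$ has no isolated point in the topology of $H$.

Using the lower semicontinuity of the gauge, choose inductively closed $H$-balls $D_\sigma$ of positive radius, indexed by finite binary words and centred in $\Delta$, such that

$$D_{\sigma0}\cup D_{\sigma1}\subset D_\sigma,\qquad\operatorname{diam}D_\sigma\le4^{-|\sigma|-1},\qquad\|x-x'\|_V>\delta\ \text{ on }D_{\sigma0}\times D_{\sigma1}.$$

Let $P\subset[0,1]$ be the Cantor set obtained by removing a central open interval of length $4^{-n-1}$ from every interval of generation $n\ge0$. Its measure is $\frac12$. For $t\in P$, let $w(t)\in\frac12B$ be the common point of the balls along the binary address of $t$. For distinct $s,t\in P$,

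$$\|w(s)-w(t)\|\le|s-t|,\qquad\|w(s)-w(t)\|_V>\delta.$$

Extend $w$ affinely across the gaps. This gives a curve in $\frac12B$ that is $1$-Lipschitz in $H$. With $\dot w=0$ where the derivative does not exist, define

$$\Gamma_t(x,y)=\langle\dot w(t),x-y\rangle+\mathbf 1_P(t)\big(\|y-w(t)\|_V-\|x-w(t)\|_V\big).$$

Since $|\Gamma_t(x,y)|\le2\|x-y\|_V$, this family is admissible. It satisfies (H$_3$), and $w$ is a classical solution.

Fix $e\in B\setminus\{0\}$. Put $b(t)=\frac\delta8|P\cap[0,t]|\le\frac\delta{16}$ and $v=w+be$, which takes its values in $B$. For $z\in K$, write $\rho(t)=\|z-w(t)\|_V$. Almost everywhere,

$$\frac{d}{dt}\tfrac12\|v-z\|^2+\Gamma_t(z,v)\le\mathbf 1_P\Big(\frac\delta8(\rho+b)+b-\rho\Big)\le\mathbf 1_P\Big(\frac\delta8-\frac\rho2\Big).$$

We have $\rho(t)>\delta/2$ for all but at most one $t\in P$. Thus $v\ne w$ is a second integral solution from $w(0)$.

*Step 2: no classical solution when $V$ is not closed.* The set $B$ contains no ball of the Hilbert space $\overline V$. Its support function therefore has infimum zero on the unit sphere of $\overline V$. By density, there are $\eta_k\in V$ with

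$$\|\eta_k\|=2^k,\qquad\sup_{x\in B}\langle\eta_k,x\rangle\le1\qquad(k\ge1).$$

On $[2^{-k},2^{1-k}]$, put $w(t)=s_k(t)\eta_k$. Here $s_k$ is a sawtooth function with slopes $\pm1$ that vanishes at both endpoints and is so small that $\|w\|_V\le2^{-k}$. Put $w(0)=0$. Then $w$ is continuous and has infinite length.

The family $\Gamma_t(x,y)=\langle\dot w(t),x-y\rangle$ satisfies $|\Gamma_t(x,y)|\le\|x-y\|_V$. It is admissible and satisfies (H$_3$) and Proposition 4.2(ii). The curve $w$ satisfies (4) with equality, first for $s>0$ and then for $s=0$ by continuity. It is the only integral solution from $0$, so no classical solution starts there.

*Step 3: absolute continuity when $V$ is closed.* The two norms are now equivalent on $V$, so $K$ contains a ball $\{\xi\in V:\|\xi\|\le\rho\}$. Let $x$ be an integral solution. Apply (14), with $R\ge\rho$, to the points of this ball. Since $[E_\xi]_s^t=[E_0]_s^t-\langle x(t)-x(s),\xi\rangle$, we get

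$$\rho\|x(t)-x(s)\|\le\int_s^t\nu-[E_0]_s^t.$$

Hence $x$ is continuous and of bounded variation.

Write $Dx=e\,|Dx|$ with $\|e\|=1$, and let $\sigma$ be the singular part of $|Dx|$. The chain rule gives $DE_z=\langle e,x-z\rangle|Dx|$. By (13) and separability, for $\sigma$-a.e. $t$,

$$\langle e(t),x(t)-z\rangle\le0\qquad\forall z\in K.$$

Lebesgue's differentiation theorem, applied in the arc length parameter, gives

$$\frac{x(t)-x(t-h)}{|Dx|([t-h,t])}\to e(t)\quad\text{as }h\downarrow0,\qquad\text{for }|Dx|\text{-a.e. }t.$$

The choice $z=x(t-h)$ shows that these two properties cannot hold at the same $t$. Thus $\sigma=0$, and $x$ is absolutely continuous.

*Step 4: the pointwise inequality.* Let $Z$ be a countable dense subset of $K$. Differentiating (4), we find that for a.e. $t$,

$$\Gamma_t(z,x)\le\langle\dot x,z-x\rangle\qquad\forall z\in Z,$$

where $x=x(t)$. Fix such a $t$. Let $w$ be interior to $K$ in $V$, and put $w_\theta=(1-\theta)x+\theta w$ for $0<\theta<1$. For $z\in Z$, convexity and (H$_2$) give

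$$\Gamma_t(z,w_\theta)\le(1-\theta)\langle\dot x,z-x\rangle-\theta\,\Gamma_t(w,z).$$

Let $z\to w_\theta$, using (17) on the left and (H$_4$) on the right. We obtain $\Gamma_t(w,w_\theta)\le(1-\theta)\langle\dot x,w-x\rangle$. Letting $\theta\to0$ gives $\Gamma_t(w,x)\le\langle\dot x,w-x\rangle$ for every interior point $w$.

Apply this to the interior point $w_\theta$:

$$0\le(1-\theta)\Gamma_t(w_\theta,x)+\theta\,\Gamma_t(w_\theta,w)\le\theta\big((1-\theta)\langle\dot x,w-x\rangle+\Gamma_t(w_\theta,w)\big).$$

By (H$_3$), inequality (3) holds at $y=w$. For arbitrary $y\in K$, take $w=(1-\varepsilon)y$, use convexity, and let $\varepsilon\to0$. □

**Remark 4.5.** The space $V$ is the dual of the completion of $\overline V$ under the support function of $B$. This predual is separable. By Stegall's theorem [22], $V$ is therefore separable exactly when it has the Radon–Nikodým property.

For example, in $H=L^2(0,1)$, uniqueness holds for every admissible family on the unit ball of $H^1_0$. It fails for some admissible families on the unit ball of $L^\infty$.

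## 5. Applications

### 5.1. The penalized bilevel system

System (2) is the case $N=2$, with coefficients $(\beta,1)$, of the next theorem. No geometric assumption on $K$ is needed.

**Theorem 5.1.** *Let $K$ be closed and let $f_1,\dots,f_N$ satisfy* (H$_1$)–(H$_4$)*. Let $\beta_1,\dots,\beta_N\in L^1(0,T)$ be nonnegative, and put $\Gamma_t=\sum_i\beta_i(t)f_i$ on $K\times K$.*

1. *Every $x_0\in K$ is the initial value of exactly one integral solution $x$. The distance between two solutions is nonincreasing.*
2. *For every $y\in K$, the function $\frac12\|x-y\|^2$ satisfies* (7)*, and*

$$\frac{d}{dt}\tfrac12\|x(t)-y\|^2\le\Gamma_t(x(t),y)\qquad\text{for a.e. }t.\tag{20}$$

3. *Suppose that $x_0^n\to x_0$ in $K$ and that the nonnegative functions $\beta_i^n$ converge weakly to $\beta_i$ in $L^1(0,T)$. Then the corresponding solutions $x_n$ converge to $x$ in norm, uniformly on $[0,T]$.*

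**Proof.** *Step 1.* Put $m=1+\sum_i\beta_i$. The family $\Gamma_t/m(t)$ is admissible, and

$$\Gamma_t(x,y)/m(t)\ge\sum_i\min\{f_i(x,y),0\}.$$

The right side tends to $0$ as $y\to x$, so Proposition 4.2(i) applies. Assertion 1 follows from Theorems 4.1 and 4.3 and Remark 2.3.

*Step 2.* After the change of time, use (19) with $u=x$, $d=0$ and $z_0=y$. At almost every common Lebesgue point of the coefficients, it reads

$$(1-\theta)E_y'(s)\le\Gamma_s((1-\theta)x(s)+\theta y,y).$$

Let $\theta\to0$ along a sequence, use (H$_3$), and return to the original time. This proves (20). Property (7) follows from (4) and Lemma 2.1.

*Step 3.* Put $b_n=\sum_i\beta_i^n$. This sequence is bounded in $L^1$, and its primitives converge uniformly. Choose $c(z)$ so that (8) holds for all the $f_i$. As in Proposition 3.4, we get a uniform bound $\|x_n\|\le R$. By (4), the functions

$$G_{n,z}(t)=\tfrac12\|x_n(t)-z\|^2-c(z)(1+R)\int_0^tb_n$$

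are nonincreasing and, for each $z$, uniformly bounded.

Apply Helly's theorem for $z$ in a countable dense subset of $K$. Every subsequence has a further subsequence along which $\|x_n(t)-z\|$ converges for all $t$ and all $z\in K$. Along it, $x_n(t)\rightharpoonup u(t)$ and $\frac12\|x_n(t)-u(t)\|^2\to d(t)$, with $u(0)=x_0$ and $d(0)=0$.

Fix $i$ and $z$, and write $f_i(z,\cdot)=\sup_{j\in\mathbb N}\ell_j$ on $K$, with $\ell_j$ continuous and affine. The $\beta_i^n$ are uniformly integrable by the Dunford–Pettis theorem. Egorov's theorem then gives

$$\int_A\beta_i^n\,\ell_j(x_n)\to\int_A\beta_i\,\ell_j(u)\qquad\text{for every measurable }A.$$

Partition $[s,t]$ according to which of $\ell_1(u),\dots,\ell_M(u)$ is largest, and then let $M\to\infty$. This yields

$$\liminf_n\int_s^t\beta_i^nf_i(z,x_n)\ge\int_s^t\beta_if_i(z,u).$$

After the change of time, $(u,d)$ is therefore a relaxed trajectory of $\mathcal T_0$. Theorem 4.3 and Proposition 3.5 give $d=0$ and $u=x$. Hence $x_n(t)\to x(t)$ for every $t$, along the whole sequence.

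Finally, the monotone functions $G_{n,z}$ converge pointwise to a continuous function, and hence uniformly. If $t_n\to t$, the choice $z=x(t)$ gives $x_n(t_n)\to x(t)$. This proves uniform convergence. □

**Remark 5.2.** For nonnegative $\beta\in L^1_{\rm loc}[0,\infty)$, Theorem 5.1 gives a unique global integral solution of (2). Let $\mathcal G_{\Gamma_t}(z,p)=\sup_{y\in K}\{\langle p,y-z\rangle+\Gamma_t(y,z)\}$ be the equilibrium Brézis–Haraux transform of [9]. By (7) and (20),

$$\Big[\tfrac12\|x-z\|^2\Big]_s^t+\int_s^t\langle p,x(r)-z\rangle\,dr\le\int_s^t\mathcal G_{\Gamma_r}(z,p)\,dr.$$

This is the only property of the trajectory used in the proofs of [9, Theorems 4.4 and 4.6]. Under the hypotheses of the latter theorem and local integrability of $\beta$, every point of $K$ thus starts a trajectory whose averages converge weakly to a solution of (1).

**Remark 5.3.** Let $P_f(t)$ be the semigroup that Theorem 5.1 associates with a single bifunction $f$. Apply assertion 3 to coefficients that alternate between $(2,0)$ and $(0,2)$. We obtain

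$$\big(P_g(t/n)P_f(t/n)\big)^nx_0\to P_{f+g}(t)x_0\qquad(x_0\in K).$$

For subdifferentials, the corresponding product formula is due to Kato and Masuda [16].

### 5.2. Saddle functions and monotone operators

**Corollary 5.4.** *Let $K$ be closed, let $m\ge1$ be integrable, and let $C$ be any finite function on $K$. In each of the following cases, exactly one integral solution starts from each point of $K$.*

1. *$K=K_1\times K_2$ and $\Gamma_t((u,v),(u',v'))=L_t(u',v)-L_t(u,v')$. Here $L_t$ is convex–concave and separately continuous, $L_t(u,v)$ is measurable in $t$, and $|L_t(u,v)|\le C(u,v)m(t)$.*
2. *$\Gamma_t(x,y)=\langle a_t(x),y-x\rangle$. Here $a_t\colon K\to H$ is monotone, $a_t(x)$ is measurable in $t$, and $\|a_t(x)\|\le C(x)m(t)$.*

**Proof.** In both cases $\Gamma_t/m(t)$ is admissible. It satisfies Proposition 4.2(ii) in the first case and Proposition 4.2(i) in the second. Apply Theorem 4.3 and Remark 2.3. □

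In the second case, $a_t$ may be the minimal section of a maximal monotone operator with domain $K$. Neither continuity nor local boundedness in $x$ is required.

### 5.3. Examples

**Example 5.5 (A smooth penalty with no classical solution).** Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and put

$$K=\{x:|x_k|\le2^{-k}\ \forall k\},\qquad f(x,y)=\sum_k3^k\operatorname{Im}(\overline{x_k}\,y_k),\qquad g=-f,\qquad\beta(t)=1+t.$$

Both bifunctions are continuous and satisfy (H$_1$)–(H$_4$). Termwise differentiation shows that $x_k(t)=2^{-k}\exp(-i3^kt^2/2)$ satisfies (4) with equality. Since $|\dot x_k(t)|=t(3/2)^k$, this curve is not differentiable at any $t>0$. By uniqueness, (2) has no classical solution from $x(0)$.

**Example 5.6 (Boundedness in time cannot be replaced by $L^p$ bounds).** Let $(e_k)_{k\ge0}$ be orthonormal, let $T=1$, and consider the compact convex set

$$K=\Big\{re_0+\sum_{k\ge3}2^{-k}\lambda_ke_k:\ \lambda_k\ge0,\ \sum_k\lambda_k\le r\le1\Big\}.$$

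On $I_k=(1/\log(k+1),1/\log k]$, $k\ge3$, put $\Gamma_t(x,y)=(\log k)(\lambda_k(x)-\lambda_k(y))$. Put $\Gamma_t=0$ at all other times. Conditions (H$_1$)–(H$_5$) hold. Since $|I_k|\sim1/(k\log^2k)$ and $\sum_k\lambda_k\le1$, every function $t\mapsto\Gamma_t(x,y)$ belongs to $L^p$ for all $p<\infty$.

Suppose that an integral solution starts from $0$. By continuity, its coordinate $r$ is at most $\frac12$ on $I_k$ for large $k$. Use (4) on $I_k$ with $z=e_0+2^{-k}e_k$, and note that $\frac12\|x-z\|^2=\frac12\|x-e_0\|^2+4^{-k}(\frac12-\lambda_k)$. We find

$$\Big[\tfrac12\|x-e_0\|^2\Big]_{\inf I_k}^{\sup I_k}+\tfrac12|I_k|\log k\le4^{-k}.$$

The first terms telescope, while $\sum_k|I_k|\log k=\infty$. So no integral solution starts from $0$.

**Example 5.7 (Closedness cannot be dropped from (H$_6$)(a)).** In $\ell^2$, let $\psi(x)=\sum_{k\ge1}2^k|x_k|$ and $K=\{\psi<\infty\}$. Put $t_1=0$, $t_{k+1}=t_k+4^{-k}$ and $T=\frac13$. Define $B_T=0$ and

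$$B_tx=\tfrac\pi24^k(x_{k+1}e_k-x_ke_{k+1})\quad\text{on }[t_k,t_{k+1}),\qquad\Gamma_t(x,y)=\tfrac1{24}(\psi(y)-\psi(x))+\langle B_tx,y\rangle.$$

Conditions (H$_1$)–(H$_5$) hold. The family is pointwise bounded because $|\langle B_tx,y\rangle|\le\psi(x)\psi(y)$.

The solution of $\dot y=-B_ty$, $y(0)=e_1$, satisfies $\|y\|=1$, $y(t_k)=e_k$ and $\int_0^T\psi(y)\le3$. Suppose that an integral solution $x$ on $[0,T]$ starts from $e_1$. Taking $z=y(s)$ in (4) gives, for $s<t<T$,

$$\Big[\tfrac12\|x-y\|^2\Big]_s^t\le\int_s^t\Big(\tfrac1{24}\psi(y(s))+\langle B_ry(r),x(t)\rangle-\langle B_ry(s),x(r)\rangle\Big)dr.$$

Sum over partitions of $[0,t_k]$ with mesh tending to zero. We obtain $\|x(t_k)-e_k\|\le\frac12$ for all $k$, which contradicts continuity at $T$.

**Example 5.8 (Moving test curves do not restore uniqueness).** Let $K\subset L^2(-1,2)$ consist of the nonincreasing functions with values in $[0,1]$, and let $T=1$. The jump

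$$j_t(x)=x(t-)-x(t+)=\inf_{0<h<1}\frac1h\Big(\int_{t-h}^tx-\int_t^{t+h}x\Big)$$

is bounded, affine in $x$, and upper semicontinuous in $(t,x)$. Thus $\Gamma_t(x,y)=j_t(x)-j_t(y)$ is admissible.

Every absolutely continuous curve $y$ in $K$ has $j_t(y(t))=0$ for a.e. $t$. Otherwise there would be $\delta>0$, a differentiability point $t$, and arbitrarily small $h>0$ with $j_{t+h}(y(t+h))\ge\delta$. On $(t,t+2h)$, the function $y(t)$ has oscillation $o(1)$, whereas $y(t+h)$ drops by at least $\delta$ at the midpoint. Then $\|y(t+h)-y(t)\|^2\ge h(\delta/2-o(1))^2$, contradicting differentiability.

It follows that the constant curve $\mathbf 1_{(-1,0)}$ satisfies (16) for every absolutely continuous $y$. So does $x(t)=\mathbf 1_{(-1,t)}$, which has the same initial value. Indeed, $\Gamma_t(y(t),x(t))=-1$ a.e. and $[\frac12\|x\|^2]_s^t=\frac12(t-s)$. Moreover, $[\langle x,y\rangle]_s^t\ge\int_s^t\langle x,\dot y\rangle$, because $x$ increases with $t$ and $y\ge0$.

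## 6. Conclusion and perspective

In separable Hilbert spaces, the existence question of [9] has an affirmative answer in the class of integral solutions, under measurability and the pointwise bound (5). For the penalized system (2), uniqueness and stability also hold, and only local integrability is required of the nonnegative penalty. On sets with a relative algebraic interior point, Theorem 4.4 identifies the exact geometric conditions under which all families have unique solutions, or absolutely continuous ones.

Two questions remain. The first is to characterize uniqueness on sets with no relative algebraic interior point, such as the positive cone of $L^2$. The second concerns moving constraint sets. Step 2 of Theorem 4.1 does not use the fact that $K$ is fixed, so the task there is to construct relaxed trajectories and to control the variation of their defect.
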